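# Sharp Sampling Limits for Uncertainty Compensation in Linear Parameter-Varying Systems with Moving Input Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust adaptive controllers for linear parameter-varying (LPV) systems often refresh their uncertainty estimate once per sampling time $T$. This paper studies the smallest error attainable by any controller so restricted. We assume a known input gain, noise-free measurements, uniformly exponentially stable nominal dynamics, and continuously measured parameters of rate at most $\nu$. The error is the distance to a reference system that compensates with the true uncertainty, whose size and rate are bounded. With unlimited input, the optimal steady-state error has order $T^2$, uniformly in $\nu$, if the input matrix depends smoothly on one parameter. With two or more parameters it has order $T^2+\min\{\nu T^{5/2},T^{3/2}\}$, for generic affine input matrices with more than twice as many states as inputs. For these plants we also find the exact order under an input limit, and we classify all affine single-input matrices. Whenever the input directions move, the $\mathcal L_1$ adaptive controller with a fixed feedforward mapping misses the optimum by a factor of order at least $T^{-1/2}$ at $\nu=T^{-1/2}$, whatever its filter bandwidth.

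## I. Introduction

Estimating an uncertainty and cancelling it is the principle behind disturbance-observer based control [1] and $\mathcal L_1$ adaptive control [2]. Zhao, Snyder, Hovakimyan and Cao [3] developed this principle for LPV systems with matched and unmatched uncertainties. Their controller reads the scheduling parameter continuously and updates its estimate every $T$ time units. At a fixed filter bandwidth and parameter rate, their bound on the distance to a non-adaptive reference system has order $\sqrt T$. We ask how far such a bound can be improved by any controller with the same information.

Much is known when the input matrix is constant. Bounds of order $T$ hold for $\mathcal L_1$ control of time-invariant plants [4]. A delayed disturbance estimate gives an $O(T^2)$ boundary layer in sampled sliding mode control [5]. Lower bounds for all causal sampled controllers are available for single and double integrators [6], [7]. For time-varying dynamics, the extremal shift of Krasovskii and Subbotin [8] gives accuracy $O(\sqrt T)$. We know of no result that determines how the optimal error depends on the motion of the input directions.

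In [3] the matched subspace does move, and this creates a new difficulty. An uncertainty acts along the input directions at one instant and is discovered up to $T$ later. By then the directions have turned, so part of its effect has become unmatched. We determine when these remainders must accumulate.

*Statement of Contributions.* The results hold under the assumptions of Section II, which include a known input gain and noise-free measurements.

1. We prove lower bounds for all controllers, linear or not (Theorem 3). One applies to every plant with moving input directions and limited input. The other needs two parameters and holds even with unlimited input.
2. We construct controllers that attain these bounds up to constants (Theorems 1 and 4). This settles the transient and steady-state orders for all smooth one-parameter input matrices and all affine single-input matrices. It also settles them for generic affine matrices with more than twice as many states as inputs.
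3. For state-dependent uncertainties satisfying a small-gain condition, we obtain a transient error $O(T)$ whose constant depends on the parameter rate only through the stability constants (Theorem 2). We also show that no filter bandwidth makes the architecture of [3] order-optimal at all parameter rates when the input directions move (Corollary 1).

Several ingredients are borrowed. The delayed estimate comes from [2], [5], and Lemma 4(a) is the extremal shift [8]. Lemma 4(b) uses a projection law [9], analyzed like online gradient descent against a moving comparator [10]. The two-parameter lower bound adapts the perpendicular strategy of the lion-and-man problem and of balancing games [11], [12]. Repeating indistinguishable disturbances to bound a steady-state error also appears in [7].

Section II states the problem, and Section III gives basic lemmas. Section IV presents the controller, and Section V the upper and lower bounds. Section VI treats two examples.

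Throughout, $\|\cdot\|$ is the Euclidean or induced norm, $\|x\|_{\mathcal L_\infty}\triangleq\sup_t\|x(t)\|$, and $t_k\triangleq kT$. The peak-to-peak gain (PPG) is the gain induced by $\|\cdot\|_{\mathcal L_\infty}$. We write $B^\dagger$ for the pseudo-inverse of $B$, and
$$\operatorname{osc}(Y)\triangleq\sup_{|t-t'|\le1}\|Y(t)-Y(t')\|.$$

## II. Problem Statement

Consider the plant of [3] with known input gain and with the baseline feedback absorbed into $A_m$:
$$\dot x=A_m(\theta)x+B(\theta)u+f(t),\qquad x(0)=x_0, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\theta\in\mathbb R^s$. State-dependent uncertainties are treated in Theorem 2.

**Assumption 1.** The parameter $\theta(\cdot)$ is any Lipschitz trajectory in a compact box $\Theta$ with nonempty interior, with $\|\dot\theta\|\le\nu$ for a given $\nu>0$. The matrix $A_m$ is continuous. The matrix $B$ is $C^2$ and has full column rank.

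**Assumption 2.** For given $b,l>0$, the uncertainty satisfies $\|f(t)\|\le b$ and $\|f(t)-f(t')\|\le l|t-t'|$.

For a bounded command $r$ and a continuous gain $K_r$, the ideal state $x_{\rm id}$ solves (1) with $f=0$ and $u=K_r(\theta)r$. Let $B_u(\theta)$ be a continuous basis of $\ker B(\theta)^\top$. Let $\bar{\mathcal H}(\theta)$ be any LPV feedforward mapping for the unmatched uncertainty, with continuous matrices and zero initial state. It may be zero. The *reference state* $x_{\rm r}$ solves (1) with
$$u_{\rm r}=K_r(\theta)r-\mathcal Ff,\qquad \mathcal F\triangleq B^\dagger(\theta)+\bar{\mathcal H}(\theta)B_u^\dagger(\theta). \tag{2}$$
This is the reference system of [3] at infinite filter bandwidth. If $f$ is *matched*, meaning that $f(t)\in\operatorname{range}B(\theta(t))$ for all $t$, then $x_{\rm r}=x_{\rm id}$.

**Assumption 3.** For some $M,\mu>0$ and all allowed $\theta(\cdot)$, the transition matrices of $A_m$ and of $\bar{\mathcal H}$ from $t'$ to $t\ge t'$ have norm at most $Me^{-\mu(t-t')}$.

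**Definition 1.** Let $T\in(0,1]$ and $U\in(0,\infty]$. An *admissible controller* is a deterministic rule that computes $u(t)$, for $t\in[t_k,t_{k+1})$, from $x$ on $[0,t_k]$ and $(\theta,r)$ on $[0,t]$. Under Assumptions 1 and 2, its output must be measurable, be locally bounded, and satisfy $\|u-K_r(\theta)r\|\le U$. Its transient and steady-state errors are
$$E_{\rm tr}\triangleq\sup\|x-x_{\rm r}\|_{\mathcal L_\infty},\qquad E_{\rm ss}\triangleq\sup\limsup_{t\to\infty}\|x(t)-x_{\rm r}(t)\|,$$
where the suprema are over $x_0$, $r$, $\theta$ and $f$.

The goal is to find the smallest $E_{\rm tr}$ and $E_{\rm ss}$ up to constants. The answers involve $\varepsilon\triangleq\min\{b,lT\}$ and
$$\begin{aligned}
\Psi_0&\triangleq T,\\
\Psi_1&\triangleq T+\min\{\sqrt T,\ \nu T\varepsilon/U\},\\
\Psi_2&\triangleq T+\min\{\sqrt T,\ \nu T\varepsilon/U+\nu T^{3/2}\}.
\end{aligned}\tag{3}$$
The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $\Theta$, the system matrices, $M$ and $\mu$. They do not depend on $T,\nu,b,l$ or $U$. We fix $b_A\ge\max\{1,\max_\Theta\|A_m\|\}$, put $b_B\triangleq\max_\Theta\|B\|$, and let $\gamma_{\mathcal F}\ge1$ be a PPG bound of $\mathcal F$.

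*Remark 1.* The controller of [3] is admissible with $U=\infty$. Lyapunov inequalities of the kind assumed there imply Assumption 3. If the Lyapunov matrices are constant, the same $M$ and $\mu$ serve for every $\nu$. All statements in which $\nu$ grows refer to fixed $M$ and $\mu$.

## III. Preliminaries and Basic Lemmas

The optimal error depends on how the input directions move.

**Definition 2.** The plant has

- *type 0* if $\operatorname{range}B(\theta)$ is constant;
- *type 1* if it does not have type 0 and
$$B(\theta)=\big[\beta_1(\tau_1(\theta)),\dots,\beta_m(\tau_m(\theta))\big]Q(\theta) \tag{4}$$
for some $C^2$ curves $\beta_i:[0,1]\to\mathbb R^n$, Lipschitz functions $\tau_i:\Theta\to[0,1]$, and a continuous invertible matrix $Q$;
- *type 2* if there are $\theta_0\in\Theta$, constants $\kappa,\phi_0>0$, and a periodic $C^2$ function $p:\mathbb R\to\mathbb R^n$ with the following property. For each $\alpha$ there is a 1-Lipschitz path $\vartheta_\alpha:[0,\phi_0]\to\Theta$, starting at $\theta_0$, along which
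$$p(\alpha)^\top B(\vartheta_\alpha(\phi))=0,\qquad \|p'(\alpha)^\top B(\vartheta_\alpha(\phi))\|\ge\kappa\phi. \tag{5}$$

A plant of type 2 does not have type 0. Indeed, $p(\alpha)^\top B(\theta_0)=0$ for all $\alpha$, so $p'(\alpha)$ annihilates $B(\theta_0)$ but not $B(\vartheta_\alpha(\phi_0))$. The following lemma is proved in the Appendix.

**Lemma 1.** Under Assumption 1:

(i) If $B$ depends on only one parameter, the type is 0 or 1.

(ii) If $m=1$ and $\operatorname{rank}[B,\partial_1B,\dots,\partial_sB]\ge3$ at an interior point of $\Theta$, the type is 2.

(iii) If $m=1$ and $B=B_0+\sum_i\theta_iB_i$, the type is $\min\{2,\operatorname{rank}[B_0,\dots,B_s]-1\}$.

(iv) If $B$ is affine, $s\ge2$ and $n\ge2m+1$, the type is 2 for all coefficients outside a proper algebraic set.

The next two lemmas convert bounds on accumulated inputs into bounds on the state.

**Lemma 2.** Under Assumptions 1 and 3, let $\dot e=A_m(\theta)e+\dot Y$ with $e(0)=0$ and $Y$ absolutely continuous. Then $\|e\|_{\mathcal L_\infty}\le C\operatorname{osc}(Y)$.

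*Proof.* Let $\Phi$ be the transition matrix. For $[t',t'']\subset[0,t]$ of length at most one, integration by parts gives
$$\int_{t'}^{t''}\Phi(t,\xi)\dot Y\,d\xi=\Phi(t,t'')\big(Y(t'')-Y(t')\big)+\int_{t'}^{t''}\Phi(t,\xi)A_m\big(Y(\xi)-Y(t')\big)d\xi .$$
The norm is at most $M(1+b_A)e^{-\mu(t-t'')}\operatorname{osc}(Y)$. Sum over $t''=t,t-1,\dots$. ∎

**Lemma 3.** Let $z_0=0$ and $z_{k+1}=(1-T)z_k+d_k$, where $\|d_k\|\le D$ and $z_k^\top d_k\le G\|z_k\|$ with $G\ge0$. Then every sum of at most $1/T+1$ consecutive $d_k$ has norm at most $4(G/T+D/\sqrt T)$.

*Proof.* Since $2G\|z_k\|\le T\|z_k\|^2+G^2/T$,
$$\|z_{k+1}\|^2\le(1-T)\|z_k\|^2+G^2/T+D^2 .$$
Hence $\|z_k\|\le G/T+D/\sqrt T$. Now use $\sum_{k=i}^{j-1}d_k=z_j-z_i+T\sum_{k=i}^{j-1}z_k$. ∎

## IV. Uncertainty Compensation with Moving Input Directions

### A. Proposed control architecture

The design uses Assumption 2 only through
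$$\|f(t)\|\le b,\qquad \|f(t)-f(t')\|\le2\varepsilon\quad\text{for }|t-t'|\le2T. \tag{6}$$

**Estimation Law:** Set $\hat f=0$ on $[0,T)$. On $[t_k,t_{k+1})$ with $k\ge1$, set
$$\hat f=\frac1T\Big[x(t_k)-x(t_{k-1})-\int_{t_{k-1}}^{t_k}(A_mx+Bu)\,dt\Big].$$
This is the mean of $f$ over the previous period. Thus $\|\hat f\|\le b$, and $\|f-\hat f\|\le2\varepsilon$ for $t\ge T$.

**Control Law:** Set
$$u=K_r(\theta)r-\mathcal F\hat f+v, \tag{7}$$
where $v$ is a correction. The error $e\triangleq x-x_{\rm r}$ satisfies
$$\dot e=A_me+B(v+w)+Bw_0,\qquad e(0)=0, \tag{8}$$
with $w_0\triangleq\mathcal F(f1_{[0,T)})$ and $w\triangleq\mathcal F((f-\hat f)1_{[T,\infty)})$. We have $\|w\|\le2\gamma_{\mathcal F}\varepsilon$. The record of $x$ on $[0,t_k]$ determines $f$, and hence $w$, on $[0,t_k)$.

**Correction Law:** A correction law computes $v(t)$, for $t\in[t_k,t_{k+1})$, from $w$ on $[0,t_k)$ and $\theta$ on $[0,t]$. Given a bound $\|w\|\le\bar w$ and a finite budget $V\ge2\bar w$, it must keep $\|v\|\le V$. By Lemma 2, its task is to reduce the oscillation of
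$$Y(t)\triangleq\int_0^tB(\theta)(v+w)\,d\xi .$$

Put $R\triangleq\bar wT$. Let $v_0=-\frac1T\int_{t_{k-1}}^{t_k}w\,dt$ on $[t_k,t_{k+1})$, with $v_0=0$ on $[0,T)$, and let $h(t)\triangleq\int_0^t(v_0+w)\,d\xi$. On the $k$th period,
$$h(t)=\Big(1-\frac{t-t_k}T\Big)h(t_k)+\int_{t_k}^tw\,d\xi ,$$
and therefore
$$\|h\|\le R,\qquad\|\dot h\|\le2\bar w. \tag{9}$$
Two of our laws have the form $v=v_0+\dot q$, where $q$ is Lipschitz, $q(0)=0$, and $\dot q$ is the left derivative (zero where it does not exist). For these laws,
$$Y=B(\theta)(h+q)-Z,\qquad Z(t)\triangleq\int_0^t\dot B\,(h+q)\,d\xi, \tag{10}$$
where $\dot B=\frac d{dt}B(\theta(t))$. The term $Z$ collects the remainders caused by the motion of $B$. The signal $q$ uses the same motion to remove them.

### B. Correction for general plants

**Lemma 4.** Under Assumption 1, there are correction laws that achieve, respectively,

(a) $\operatorname{osc}(Y)\le C\bar w\sqrt T$;

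(b) $\operatorname{osc}(Y)\le C\bar w\,(T+\nu T\bar w/V+\nu T^{3/2})$.

*Proof.* (a) Generate $z_k$ as in Lemma 3 from $d_k=Y(t_{k+1})-Y(t_k)$. On the $k$th period apply
$$v=-\bar w\,B(\theta)^\top z_k/\|B(\theta)^\top z_k\|,$$
with $v=0$ if the denominator vanishes. Then $z_k^\top B(v+w)\le0$. Within a period, $Y$ changes by at most $D=2b_BR$. Lemma 3 with $G=0$ gives (a).

(b) Let $\lambda=C\nu$ bound $\|\dot B\|$, and put $g\triangleq V/(2\lambda)$. Generate $z_k$ from $d_k=Z(t_{k+1})-Z(t_k)$, and write $z_k=\|z_k\|p_k$ with $\|p_k\|=1$. On the $k$th period use the projection law
$$\dot q\in-g\dot B^\top p_k-\mathcal N(q), \tag{11}$$
where $\mathcal N(q)$ is the normal cone of the ball $\{\|q\|\le R\}$.

For bounded measurable forcing, such an inclusion has a unique absolutely continuous solution from each point of the ball [13, Ch. III]. At almost every time with $\|q\|=R$ we have $q^\top\dot q=0$, so $\dot q$ is an orthogonal projection of the forcing. Thus $\|\dot q\|\le g\lambda=V/2$, and $\|v\|\le V$.

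Let $\sigma\triangleq h+q$, so that $\|\sigma\|\le2R$. Since $-h$ lies in the ball, $\sigma$ has a nonnegative inner product with every element of $\mathcal N(q)$. By (9) and (11),
$$\frac d{dt}\frac{\|\sigma\|^2}2\le-g\,p_k^\top\dot Z+4R\bar w .$$
Integration over the period gives $p_k^\top d_k\le6R^2/g\triangleq G$. Within a period, $Z$ changes by at most $D=2\lambda TR$. Lemma 3 now yields
$$\operatorname{osc}(Z)\le C(G/T+D/\sqrt T)\le C\big(\lambda\bar w^2T/V+\lambda\bar wT^{3/2}\big).$$
The remaining term in (10) has norm at most $2b_BR$. ∎

### C. Correction for one scheduling parameter

With one parameter, the term $\nu T^{3/2}$ can be removed. We store each remainder at the parameter value where it arose and erase it when the parameter next passes that value. New remainders arise only at values visited during the current period, and those values have just been cleared.

**Lemma 5.** Let $m=1$ and $B(\theta(t))=\beta(\tau(t))$, where $\beta:[0,1]\to\mathbb R^n$ is $C^2$, $\tau$ is measured, and $|\dot\tau|\le\lambda$. There is a correction law with
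$$\operatorname{osc}(Y)\le C\bar w\,(T+\lambda T\bar w/V),$$
where $C$ depends only on $\beta$.

*Proof.* Let $\delta_0\triangleq\max\{T,24\lambda R/V\}$. It suffices to achieve $\operatorname{osc}(Y)\le C\bar w\delta_0$. If $\delta_0>1$, take $v=0$. Otherwise put $N\triangleq\lfloor1/\delta_0\rfloor$ and $\delta\triangleq1/N\in[\delta_0,2\delta_0]$.

Divide $[0,1]$ into the cells $J_j=[(j-1)\delta,j\delta]$. Let $\chi(\xi)=3\xi^2-2\xi^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Define
$$\chi_j(\tau)\triangleq\chi(\tau/\delta-j+1),\qquad\Delta_j\triangleq\beta(j\delta)-\beta((j-1)\delta).$$
A *visit* is a maximal time interval that $\tau$ spends in the interior of one cell. It is a *crossing* if $\tau$ enters and leaves through different endpoints.

*Step 1: the law.* Keep numbers $a_1,\dots,a_N$, initially zero, and apply three rules.

1. During a visit to $J_j$, set $q=-\delta\chi_j'(\tau)a_j$ if $\tau$ entered from the left, and $q=\delta\chi_j'(\tau)a_j$ if it entered from the right. At all other times, including a visit in progress at time zero, set $q=0$.
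2. When a crossing of $J_j$ ends, set $a_j=0$.
3. At $t_{k+1}$, after rule 2, consider each cell $J_j\subset\tau([t_k,t_{k+1}])$ whose interior does not contain $\tau(t_{k+1})$. For each such cell set
$$a_j=I_{jk}\triangleq\int_{t_k}^{t_{k+1}}h\,d\chi_j(\tau).$$

Integrating by parts against $\chi_j-\frac12$ and using (9) gives $|I_{jk}|\le2R$ for all $j,k$. Hence $|a_j|\le2R$.

The number $a_j$ is constant during each visit to $J_j$, and $\chi_j'$ vanishes at the endpoints of $J_j$. Since $|\chi'|\le\frac32$ and $|\chi''|\le6$, the signal $q$ is Lipschitz, with
$$|q|\le3R,\qquad|\dot q|\le12\lambda R/\delta\le V/2 .$$
Thus $v=v_0+\dot q$ respects the budget.

The stored vector $S\triangleq\sum_j\Delta_ja_j$ satisfies $\|S\|\le CR$. We compare the changes of $Z=\int(h+q)\,d\beta(\tau)$ and of $S$ over $(t_k,t_{k+1}]$.

*Step 2: the contribution of $h$.* The function $\beta(0)+\sum_j\Delta_j\chi_j$ is within $C\delta$ of $\beta$. Integration by parts and (9) therefore give
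$$\int_{t_k}^{t_{k+1}}h\,d\beta(\tau)=\sum_j\Delta_jI_{jk}+O(\delta R).$$
If $\tau$ misses the interior of $J_j$ during the period, then $I_{jk}=0$. Among the other cells, rule 3 omits at most three: two partly covered cells and the cell occupied at $t_{k+1}$. Each of these contributes $O(\delta R)$.

Every cell updated by rule 3 had both endpoints visited during the period. It was therefore crossed, and its entry was zero just before the update. Consequently, the integral above equals the change of $S$ under rule 3, up to $O(\delta R)$.

*Step 3: the contribution of $q$.* During a visit, $q$ is a fixed function of $\tau$. A visit that leaves through its entry point thus contributes nothing to $\int q\,d\beta(\tau)$. A crossing in either direction contributes
$$-a_j\delta\int_{J_j}\chi_j'\beta'\,d\tau=-a_j\Delta_j+O(\delta^2R),$$
because $\chi_j'$ is a probability density on $J_j$ and $\beta'=\Delta_j/\delta+O(\delta)$ there. Rule 2 changes $S$ by exactly $-a_j\Delta_j$.

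Each cell is crossed with $a_j\ne0$ at most once per period, so these errors total $O(N\delta^2R)=O(\delta R)$. The visits in progress at $t_k$ and $t_{k+1}$, and any reset they cause, add $O(\delta R)$.

*Step 4: conclusion.* The vector $Z-S$ changes by $O(\delta R)$ per period. Hence
$$\|Z(t_k)-Z(t_i)\|\le CR(1+\delta|k-i|).$$
Within a period, $Z$ changes by $O(R)$. For $h$ this follows by integration by parts, and for $q$ from the decomposition in Step 3. With (10), we obtain $\operatorname{osc}(Y)\le C(R+\delta R/T)\le C\bar w\delta_0$. ∎

## V. Performance Analysis and Lower Bounds

### A. Transient and steady-state performance

**Theorem 1.** Under Assumptions 1–3, there is a constant $C_0\ge1$ such that, whenever $U\ge C_0b$, some admissible controller guarantees
$$\|x(t)-x_{\rm r}(t)\|\le C\big(bTe^{-\mu t/2}+\varepsilon\Psi_2\big),\qquad t\ge0. \tag{12}$$
For a plant of type $i\in\{0,1\}$, $\Psi_2$ can be replaced by $\Psi_i$.

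*Proof.* If $U=\infty$, design for the limit $\max\{C_0b,\nu\varepsilon\}$ instead. This changes each $\Psi_i$ by at most a factor of two. So let $U$ be finite, and set $V=U/2$ and $\bar w=2\gamma_{\mathcal F}\varepsilon$. For $C_0\ge8\gamma_{\mathcal F}$ we have $V\ge2\bar w$, and (7) is admissible.

By Assumption 3,
$$\|w_0(t)\|\le Cb\big(1_{[0,T)}(t)+Te^{-\mu t}\big).$$
The response of (8) to $w_0$ is therefore at most $CbTe^{-\mu t/2}$. By Lemma 2, the remaining response is at most $C\operatorname{osc}(Y)$. The better of the two laws in Lemma 4 gives (12).

For type 1, use (4) and work with $Qv$ and $Qw$. Then $Y$ is a sum of $m$ single-input terms. Apply Lemma 5 to each, with $\lambda=C\nu$, disturbance bound $C\bar w$ and budget $cV$, enlarging $C_0$ if necessary. The better of this law and Lemma 4(a) gives $\Psi_1$.

For type 0, write $B(\theta)=B(\theta_0)Q(\theta)$ and apply the law $v_0$ to $Qw$. Then $Y=B(\theta_0)h$, which is $O(\varepsilon T)$. ∎

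Now let the uncertainty be $f(t,x)$, with the reference system driven by $f(t,x_{\rm r})$ as in [3]. Let $\mathcal G$ be the linear mapping from an uncertainty signal to $x_{\rm r}-x_{\rm id}$, and let $\gamma_{\mathcal G}$ be a PPG bound of it.

**Theorem 2.** Let Assumptions 1 and 3 hold. Suppose that $\|r\|\le\bar r$, $\|x_{\rm id}\|\le\rho_{\rm id}$, $\|f(t,0)\|\le b_0$, and
$$\|f(t,x)-f(t',x')\|\le l_f|t-t'|+L_f\|x-x'\|\quad\text{for }\|x\|,\|x'\|\le\rho .$$
Put $b\triangleq L_f\rho+b_0$. Assume that $U\ge C_0b$ and
$$\rho'\triangleq\rho_{\rm id}+\gamma_{\mathcal G}b<\rho. \tag{13}$$
Then there are $l,T_0,C'>0$ such that, for $T\le T_0$, the controller of Theorem 1 designed for $(b,l)$ gives
$$\|x-x_{\rm r}\|_{\mathcal L_\infty}\le C'T,\qquad\limsup_{t\to\infty}\|x-x_{\rm r}\|\le C'T\Psi_2 .$$
For type $i\in\{0,1\}$, $\Psi_i$ replaces $\Psi_2$. The numbers $l,T_0,C'$ depend only on the constants of Section II and the data in this statement, but not on $T$, $\nu$ or $U$.

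*Proof.* Let $\varepsilon=lT\le b$, with $l$ to be chosen. Consider the maximal initial interval on which $\|x\|\le\rho$ and the signal $f(t,x(t))$ satisfies (6). On this interval, $\bar x\triangleq x_{\rm id}+\mathcal Gf(\cdot,x)$ satisfies $\|\bar x\|\le\rho'$. By (1) and (2), its derivative is bounded independently of $l$ and $T$.

The proof of Theorem 1 is causal and uses only (6). It gives $\|x-\bar x\|\le C(bT+lT^{3/2})$ on the interval. Hence, for $|t-t'|\le2T$,
$$\|f(t,x(t))-f(t',x(t'))\|\le C_1T+C_1lT^{3/2},$$
with $C_1$ independent of $l$ and $T$. Take $l=C_1$. For small $T$, the right side is below $2\varepsilon$ and $\|x-\bar x\|<\rho-\rho'$. By continuity, the interval is $[0,\infty)$.

A first-exit argument with (13) also gives $\|x_{\rm r}\|\le\rho'$. Finally,
$$x-x_{\rm r}=(x-\bar x)+\mathcal G\big[f(\cdot,x)-f(\cdot,x_{\rm r})\big],$$
and (13) implies $\gamma_{\mathcal G}L_f<1$. Thus the supremum of $\|x-x_{\rm r}\|$ is at most $(1-\gamma_{\mathcal G}L_f)^{-1}$ times that of $\|x-\bar x\|$. The same holds for the limit superior, because $\mathcal G$ is exponentially stable. Now apply (12) to $x-\bar x$. ∎

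### B. Lower bounds for all admissible controllers

We return to Assumption 2. Fix an admissible controller, and take $x_0=0$, $r=0$ and matched $f$. Then $x_{\rm r}=x_{\rm id}=0$, so the error is $x$.

A *history* is an allowed pair $(\theta,f)$ on some $[0,t_k]$, with $f$ matched, $\|f\|\le\varepsilon$ and $f(t_k)=0$.

**Lemma 6.** Let $E>E_{\rm ss}$ and $\theta_0\in\Theta$. There is a history, ending at some $t_k$ with $\theta(t_k)=\theta_0$, such that $\|x(t)\|\le E$ for $t\ge t_k$ along every history that extends it.

*Proof.* Suppose no history has the last property. Then each history has a strictly longer extension on which $\|x\|>E$ at or after the old end time. Repeating this produces allowed signals with $\limsup\|x\|\ge E$, a contradiction. Take a history with the property and extend it, with $f=0$, until $\theta=\theta_0$. ∎

We extend histories by *pulses* $f=\pm\pi(t)B(\theta)\eta$, applied while $\theta$ is constant. Here $\|\eta\|=1/b_B$, and $\pi$ is a symmetric triangle of duration $T/4$ and height $\varepsilon/8$. Its slope is $\varepsilon/T\le l$, and its area is $P\triangleq\varepsilon T/64$.

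Compare the two signs in a period that starts at $t_k$. As long as their parameter trajectories agree, so do their inputs. At any such time $t\le t_{k+1}$ after the pulse,
$$x_\pm(t)=\bar x\pm PB\eta+\int_{t_k}^tA_mx_\pm\,d\xi, \tag{14}$$
where $\bar x=x(t_k)+\int_{t_k}^tBu\,d\xi$ does not depend on the sign, and $B\eta$ is evaluated at the pulse. After the history of Lemma 6, the last integral has norm at most $b_ATE$.

**Theorem 3.** Under Assumptions 1 and 2, with $U\ge\varepsilon$, every admissible controller satisfies the following.

(a) $E_{\rm tr}\ge cbT$ and $E_{\rm ss}\ge c\varepsilon T$.

(b) If the plant does not have type 0, then $E_{\rm ss}\ge c\varepsilon\min\{\sqrt T,\nu T\varepsilon/U\}$.

(c) If the plant has type 2, then $E_{\rm ss}\ge c\varepsilon\min\{\sqrt T,\nu T^{3/2}\}$.

*Proof.* For the steady-state claims, it suffices to bound every finite $E>E_{\rm ss}$ from below. We start from the history in Lemma 6.

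(a) Hold $\theta$ constant and apply one pulse. Subtracting the two identities (14) gives $P\|B\eta\|\le(1+b_A)E$. For the transient claim, use the same argument on $[0,T]$ with constant $\theta$ and constant $f=\pm bB\eta$.

(b) Assume $U<\infty$, since otherwise there is nothing to prove. Let $\Pi\triangleq BB^\dagger$. At some interior point $\theta_0$ and in some unit direction $\zeta$, we have $(I-\Pi)\partial_\zeta B\ne0$. Otherwise, differentiating $\Pi B=B$ would give $(d\Pi)\Pi=0$. By symmetry, $d\Pi=(d\Pi)\Pi+\Pi\,d\Pi=0$, and the range would be constant.

Restrict the parameter to $\theta=\theta_0+\tau\zeta$. Choose a unit vector $p_0\in\ker B(\theta_0)^\top$ with $p_0^\top\partial_\zeta B(\theta_0)\ne0$, and put $p(\tau)\triangleq(I-\Pi)p_0$. Then $p$ is $C^2$, $\|p\|\le1$, $p^\top B=0$ and $p'^\top B=-p^\top\partial_\zeta B$. We can therefore choose $\eta$, $\kappa>0$ and $\phi_0\in(0,1]$ such that $\theta\in\Theta$ and
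$$p'(\tau)^\top B(\theta)\eta\ge\kappa\qquad\text{for }|\tau|\le\phi_0 .$$
For every input and every matched uncertainty,
$$\frac d{dt}\big(p^\top x\big)=p^\top A_mx+\dot\tau\,p'^\top x. \tag{15}$$

With $\tau_k\triangleq\tau(t_k)$, define
$$W_k\triangleq p(\tau_k)^\top x(t_k)-8E\tau_k^2/\phi_0^2 .$$
Always $W_k\le E$, and initially $W_k\ge-E$. Moreover, $W_k\ge-E$ implies $|\tau_k|\le\phi_0/2$.

Fix $0<\phi\le\min\{\phi_0/2,\nu T/2\}$ and suppose $W_k\ge-E$. Consider two scenarios for the next period. Apply the pulse with sign $\pm$ in the first quarter. Hold $\tau$ until $t'=t_{k+1}-\phi/\nu$, and then move it at speed $\nu$ to $\tau_k\pm\phi$, with the same sign.

Identity (14) holds at $t'$. After $t'$ the inputs may differ, but they are bounded by $U$. So on $[t',t_{k+1}]$,
$$p'(\tau)^\top x_\pm=p'(\tau_k)^\top(\bar x\pm PB\eta)+O(TE+\phi E+\phi U/\nu).$$
By (15), the change of $p^\top x$ over the period is
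$$\pm\phi\,p'(\tau_k)^\top\bar x+\phi P\,p'(\tau_k)^\top B\eta+O(TE+\phi^2E+\phi^2U/\nu).$$
The first term cancels in the average over the two signs, and the average change of $\tau^2$ is $\phi^2$. For at least one sign, therefore,
$$W_{k+1}-W_k\ge\kappa\phi P-C_2(TE+\phi^2E+\phi^2U/\nu). \tag{16}$$
If the right side were positive, repeating this choice would make $W_k$ unbounded. Hence it is nonpositive.

Take $\phi=c_1\min\{\sqrt T,\nu T\varepsilon/U\}$ with $c_1=\min\{\phi_0/2,\kappa/(128C_2)\}$. This is allowed because $U\ge\varepsilon$. Then $\phi^2\le T$ and $C_2\phi U/\nu\le\kappa P/2$. It follows that $\kappa\phi P/2\le2C_2TE$, that is, $E\ge c\varepsilon\phi$.

(c) Take $\theta_0$ and $p$ from Definition 2. Scale $p$ and $\kappa$ so that $\|p\|,\|p'\|,\|p''\|\le1$, and put $W(x)\triangleq\max_\alpha p(\alpha)^\top x$. For $\|x\|\le E$, Taylor's formula gives
$$p(\alpha+a)^\top x\ge p(\alpha)^\top x+a\,p'(\alpha)^\top x-Ea^2/2 .$$
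Maximizing over $a$ yields, for every $\alpha$,
$$E\ge W(x)\ge p(\alpha)^\top x+\frac{\big(p'(\alpha)^\top x\big)^2}{2E}. \tag{17}$$

Let $\phi\triangleq\min\{\phi_0,\nu T/4\}$ and $D\triangleq\kappa\phi P/b_B$. It suffices to show $E\ge cD/\sqrt T$. This is immediate if $D\le2b_ATE$, so assume the opposite.

At $t_k$, choose $\alpha$ attaining $W(x(t_k))$. In the first quarter of the period, move $\theta$ along $\vartheta_\alpha$ from $\theta_0$ to $\vartheta_\alpha(\phi)$. In the second, apply a pulse with $P\,p'(\alpha)^\top B\eta\ge D$, which is possible by (5). Then return to $\theta_0$ along the same path.

Since $p(\alpha)^\top B=0$ throughout the period, both signs satisfy
$$p(\alpha)^\top x_\pm(t_{k+1})\ge W(x(t_k))-b_ATE .$$
The two parameter trajectories coincide, so (14) holds at $t_{k+1}$. For at least one sign,
$$|p'(\alpha)^\top x_\pm(t_{k+1})|\ge D-b_ATE\ge D/2 .$$
With that sign, (17) gives
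$$W(x(t_{k+1}))\ge W(x(t_k))-b_ATE+D^2/(8E).$$
This can be repeated in every period, while $W\le E$. Hence $D^2\le8b_AT E^2$. ∎

### C. Optimal orders

**Theorem 4.** Let Assumptions 1–3 hold, let $C_0b\le U\le\infty$, and let the plant have type $i\in\{0,1,2\}$. Then the infima over admissible controllers satisfy
$$c\,\varepsilon\Psi_i\le\inf E_{\rm ss}\le C\varepsilon\Psi_i,$$
$$c\,(bT+\varepsilon\Psi_i)\le\inf E_{\rm tr}\le C(bT+\varepsilon\Psi_i).$$
One controller attains both upper bounds. The same conclusions hold with $i=1$ for *every* plant not of type 0, provided that $U\le\varepsilon/\sqrt T$ or $U\le\nu\varepsilon\sqrt T$.

*Proof.* Combine Theorems 1 and 3 with $E_{\rm tr}\ge E_{\rm ss}$. Either of the last two conditions gives $\Psi_2\le2\Psi_1$. ∎

*Remark 2.* For fixed $b$ and $l$, the transient order $\sqrt T$ of [3] can thus be improved to $T$ when the input gain is known. A bound that holds uniformly in $l$ and $\nu$ cannot be better than order $\sqrt T$, if the input directions move and $U$ is finite. For type 2 this remains true with $U=\infty$. The lower bounds use only matched uncertainties, so they also bound the distance to the ideal system. They persist if the input gain is unknown.

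**Corollary 1.** Let Assumptions 1–3 hold for a plant not of type 0. Suppose an admissible controller satisfies $\|u\|_{\mathcal L_\infty}\le\gamma\|f\|_{\mathcal L_\infty}$ when $x_0=0$ and $r=0$, where $\gamma\ge1$. Then
$$E_{\rm ss}\ge c\,\varepsilon\min\{\sqrt T,\nu T/\gamma\}. \tag{18}$$
This applies with $\gamma=\gamma_{\mathcal F}$ to the controller of [3], for every predictor gain and every filter gain $K=k_fI$ with $k_f>0$.

*Proof.* The proof of Theorem 3(b) uses the input limit only along histories. There $\|f\|\le\varepsilon$, so it applies with $U=\gamma\varepsilon$.

In [3], with known input gain and predictor gain $a>0$, the estimate is $e^{-aT}$ times a weighted mean of $f$ over the previous period. Its norm is at most $\|f\|_{\mathcal L_\infty}$. The input is obtained by passing this estimate through $-\mathcal F$ and a first-order filter of PPG one. ∎

For fixed $b,l,\gamma$ and $\nu=T^{-1/2}$, the bound (18) has order $T^{3/2}$. Theorem 1 achieves $O(T^2)$ in the same regime.

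## VI. Application to Flight Control

### A. Short-period dynamics

The F-16 model in [3] has two scheduling parameters, but its input matrix depends only on the scaled dynamic pressure:
$$B(\theta)=\begin{bmatrix}-0.002\\-0.264\end{bmatrix}+\begin{bmatrix}0.001\\-0.241\end{bmatrix}\bar q_s .$$
The two vectors are independent, so the plant has type 1. At the rate bound $\nu=0.054$ stated there, $\Psi_1\le2T$. Under the hypotheses of Theorem 4, the optimal errors for small $T$ have orders $bT$ in the transient and $lT^2$ in steady state, as for a constant input matrix.

### B. Tilting thrust

Consider the velocity of a vehicle with linear drag, whose thrust is tilted by two measured small angles:
$$\dot x=-x+[1,\ \theta_1,\ \theta_2]^\top u+f .$$
Time is measured in units of the drag time constant, so weak drag corresponds to large $\nu$. With $\bar{\mathcal H}=0$, Assumption 3 holds for all $\nu$ with $M=\mu=1$. By Lemma 1, the type equals the number of angles that are free to vary.

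The table gives the steady-state orders from Theorem 4 and Corollary 1 as $T\to0$, for fixed $b$, $l$ and $U=C_0b$.

| Rate $\nu$ | Optimum, one angle | Optimum, two angles | Controller of [3], either case |
|---|---|---|---|
| $1$ | $T^2$ | $T^2$ | at least $T^2$ |
| $T^{-1/2}$ | $T^2$ | $T^2$ | at least $T^{3/2}$ |
| $T^{-1}$ | $T^2$ | $T^{3/2}$ | at least $T^{3/2}$ |
| $T^{-3/2}$ | $T^{3/2}$ | $T^{3/2}$ | at least $T^{3/2}$ |

Removing the input limit makes every one-angle entry $T^2$. It leaves the two-angle entries unchanged.

## VII. Conclusion

This paper determined, up to constants, the smallest error of sampled uncertainty compensation for three types of LPV plants. With one scheduling parameter and enough input authority, motion of the input directions costs only a constant factor. For plants of type 2, it costs up to half an order in $T$ regardless of the authority.

The optimal controllers use the parameter derivative, noise-free state records and a known input gain. Removing these requirements remains open. So does the optimal order, at large input limits, for plants outside the three types.

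## Appendix: Proof of Lemma 1

(i) In (4), take $Q=I$ and let every $\tau_i$ be the parameter rescaled to $[0,1]$.

(ii) Let $\theta_0$ be the given point. Choose $L\in\mathbb R^{2\times n}$ such that $LB(\theta_0)=0$ and the Jacobian of $\theta\mapsto LB(\theta)$ has rank two at $\theta_0$. By the inverse function theorem, this map has a right inverse $\psi$ near zero with $\psi(0)=\theta_0$. Choose $\kappa$ so that $\psi$ is $1/\kappa$-Lipschitz. Then (5) holds for small $\phi_0$ with
$$p(\alpha)=L^\top[\cos\alpha,\ \sin\alpha]^\top,\qquad\vartheta_\alpha(\phi)=\psi\big(\kappa\phi\,[-\sin\alpha,\ \cos\alpha]^\top\big).$$

(iii) Rank one gives type 0, and rank at least three gives type 2 by (ii). For rank two, $B(\Theta)$ is a compact convex set that spans a plane and misses the origin. Hence the range is not constant, and there is a vector $a$ with $Q(\theta)\triangleq a^\top B(\theta)>0$ on $\Theta$. The smooth function $B/Q$ takes its values in a line segment, which gives (4).

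(iv) Shift the parameter so that the center of $\Theta$ is $\theta_0=0$, and write $B=B_0+\sum_i\theta_iB_i$. We use only the first $2m+1$ rows and pad $p$ with zeros, so assume $n=2m+1$. Consider the conditions
$$\operatorname{rank}[B_0,\ \zeta_1B_1+\zeta_2B_2]=2m\quad\text{for all }\zeta\in\mathbb C^2\setminus\{0\},$$
$$\operatorname{rank}[B_0,B_1,B_2]=2m+1 .$$
Each fails on an algebraic set. For the first, this follows by eliminating $\zeta$ from the maximal minors, which are homogeneous in $\zeta$. The sets are proper, because both conditions hold for
$$B_0=[e_1,\dots,e_m],\quad B_1=[e_{m+1},\dots,e_{2m}],\quad B_2=[e_{m+2},\dots,e_{2m+1}],$$
where the $e_j$ are the standard basis vectors.

Assume both conditions. Put $\Gamma(\alpha)\triangleq B_1\cos\alpha+B_2\sin\alpha$, and define $p(\alpha)$ by
$$p(\alpha)^\top x=\det[B_0,\Gamma(\alpha),x].$$
Then $p\ne0$, $p^\top B_0=0$ and $p^\top\Gamma=0$. Differentiation gives $p'^\top B_0=0$ and $p'^\top\Gamma=-p^\top\Gamma'$. The last row vector is never zero, since otherwise $p$ would annihilate $[B_0,B_1,B_2]$.

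Thus (5) holds for small $\phi_0$ with $\vartheta_\alpha(\phi)=\phi\,[\cos\alpha,\sin\alpha,0,\dots,0]^\top$ and $\kappa=\min_\alpha\|p^\top\Gamma'\|>0$. ∎
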